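# How Many States Does a Learning Automaton Need for High Accuracy and High Adaptation Rate in a Markovian Switching Environment?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study randomized, time-invariant automata that choose among $r$ actions. One action is rewarded with probability $p$ and the others with probability $q$, where $0<q<p<1$. The good action changes with probability $\delta$ at each step, and the designer knows $p$, $q$ and $\delta$. The error is the long-run fraction of wrong selections.

For two actions we determine the least error of an $M$-state automaton, within factors depending only on $p$ and $q$, for all $M$ and all small $\delta$. This settles, up to such factors and for binary responses, the Markov switching problem that Hellman and Cover left open in 1970. Unless $p+q=1$, the cost of accuracy changes abruptly at error $\sqrt\delta$.

For every fixed $r$ and $\delta\to0$, we find the sharp memory threshold for the best possible order of error, $\delta\ln(1/\delta)$, and the exact leading constant on an interval above that threshold. Finally, $O(\ln(1/\delta))$ states can match the leading constant of arbitrarily large automata if and only if the log-likelihood ratios of reward and penalty are commensurable.

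## I. INTRODUCTION

A learning automaton in a changing environment has two tasks. It must select the good action almost always, and it must abandon that action soon after it stops being good. A finite set of states has to serve both purposes.

The standard test of this ability goes back to Tsetlin [2]. The reward probabilities of two actions are interchanged at the jumps of a Markov chain. Vasilakos and Papadimitriou [1] used this test to compare their window-based automaton, EDEL, with the discretized reward-penalty scheme [3]. They tuned the size of each automaton by simulation and found the largest relative gains where rewards are rare. Such comparisons leave a basic question open: how well can *any* automaton of a given size do?

The answer depends on the constants

$$A=\ln\frac pq,\quad B=\ln\frac{1-q}{1-p},\quad S=A+B,\quad L=\max\{A,B\},\quad D=(1-q)B-qA .$$

Here $D>0$ is a Kullback–Leibler divergence. Throughout, $\Lambda=\ln(1/\delta)$ and $\ln^+x=\max\{\ln x,0\}$.

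For two actions and $\delta\Lambda^2\le\varepsilon\le1/4$, with $\delta$ small, we prove that the number of states needed for error $\varepsilon$ is

$$\Phi(\varepsilon)=\frac1L\ln\frac1\varepsilon+\Big(\frac2S-\frac1L\Big)\ln^+\frac{\delta}{\varepsilon^2}\tag{1}$$

to within an additive constant. The first term is the known cost in a stationary environment. The second is the cost of adaptation. It appears only when $\varepsilon<\sqrt\delta$, and it vanishes identically when $p+q=1$. For smaller errors, down to a constant multiple of $\delta\Lambda$, a further number of states of order

$$\Psi(\varepsilon)=\delta\Lambda^2/\varepsilon\tag{2}$$

is necessary and sufficient.

For $r$ actions, no finite automaton has error below $(1-o(1))\delta\Lambda/D$ as $\delta\to0$. With $c\Lambda$ states, this order is attained if $c>r/S$ and is missed by a power of $\delta$ if $c<r/S$. The constant $1/D$ is attained for some finite $c$ exactly when $A/B$ is rational.

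Section II gives the model and Section III reviews earlier work. Section IV explains the two automata that attain our bounds, and Section V defines them. The theorems and their proofs are in Section VI. Section VII evaluates the formulas in examples, and Section VIII lists what remains open.

## II. LEARNING AUTOMATA

The actions are $a_1,\dots,a_r$, with $r\ge2$. In the stationary environment $E_i$, action $a_i$ is *good* and is rewarded with probability $p$. Every other action is rewarded with probability $q$.

The *switching environment* moves among $E_1,\dots,E_r$ independently of the automaton. After each step it stays where it is with probability $1-\delta$. Otherwise it moves to a uniformly chosen different environment. We assume $0<\delta\le1/2$. For $r=2$ this is the environment of [1, Section VII].

An *automaton* has finitely many states. It draws an action from a distribution that depends on its state. It then draws its next state from a distribution that depends on the state, the action and the response. These distributions do not depend on time, and no other memory is available. The automata of [1], [2] and [3] all belong to this class.

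The *error* is the limiting average probability of selecting an action that is not good. The limit exists because state and environment form a finite Markov chain. For $r=2$, the power used in [1] equals $(p-q)(\frac12-\text{error})$.

We write $e^*(M,\delta)$ for the infimum of the error over automata with at most $M$ states. We write $M^*(\varepsilon,\delta)$ for the least number of states that permits error at most $\varepsilon$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, $q$ and $r$.

## III. FINITE MEMORY ALGORITHMS

Cover and Hellman [5] solved the stationary two-action problem, building on their theory of hypothesis testing [4]. The infimum of the error with $M$ states, averaged over $E_1$ and $E_2$, is $1/(1+e^{L(M-1)})$. In [6] they connected this result with Tsetlin's work and noted that the problem with Markov switching was unsolved. We know of no later solution. A recent survey of inference with finite memory is [7].

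Several neighbouring problems have been studied:

- Wilson [8] treats bounded memory with a fixed hypothesis and random termination.
- Monte and Said [9] treat a changing hypothesis and characterize environments in which two memory states are optimal.
- Geiger, Eloy and Wyart [10] analyse particular finite-memory policies for two actions.
- Donchev [11] solves a Poisson switching bandit with unlimited memory, in which only one arm gives rewards.

Without a memory constraint, the order $\delta\ln(1/\delta)$ and the role of the divergence are familiar from change detection [12], [13] and filtering [14].

Three ideas below come from Hellman and Cover: ordering the states by likelihood ratio, balancing the flow across a cut, and moving only on extreme observations. Our second automaton is a quantized form of Page's test [12]. The new ingredient in the lower bounds is the net flow that switching forces across every cut. It decides which actions can be afforded in which states.

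## IV. THE LADDER AUTOMATA

This section is informal and is not used in the proofs.

Each state carries some odds that $a_1$ is good. To have error $\varepsilon$, the automaton must reach odds of about $1/\varepsilon$. If it may use both actions, neighbouring states can differ in log-odds by $2L$. If it uses only $a_1$, they can differ by only $S\le 2L$.

After every switch, the automaton must descend through all intermediate odds. This creates a flow of order $\delta$ past log-odds $y$ while $a_1$ is bad. By the meaning of odds, the flow past the same point while $a_1$ is good is then at least of order $\delta e^y$. Driving that flow with $a_2$ costs an error of order $\delta e^y$, so $a_2$ is affordable only where $e^y\lesssim\varepsilon/\delta$.

The *probing ladder* therefore has an inner part with spacing $2L$, in which it uses both actions. Between odds $\varepsilon/\delta$ and $1/\varepsilon$ it has two outer parts with spacing $S$, each of which uses one action. Counting the states gives (1).

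Near the smallest possible error, the inner part is negligible and the speed of descent matters most. The *cyclic ladder* is designed for this regime. It keeps one confidence counter and passes to the next action when the counter runs out.

## V. FORMAL DEFINITION OF THE LADDER AUTOMATA

### The probing ladder ($r=2$)

The parameters are integers $n\ge2$ and $j\ge0$. If $j>0$, there is also a number $x$ with

$$e^{-Ln}\le x\le x_0:=\min\{1,S/2\}.$$

The $2j+n+1$ states are real numbers $y$, each with a *size* $m(y)$.

| States | Position $y$ | Size $m(y)$ |
|---|---|---|
| inner | $L(n-2i)$, $0<i<n$ | $e^{-Ln/2}$ |
| outer | $\pm(Ln+Si)$, $0\le i<j$ | $x\,e^{-xi}e^{\lvert y\rvert/2}$ |
| ends | $\pm(Ln+Sj)$ | $e^{-xj}e^{\lvert y\rvert/2}$ |

Neighbouring states are joined by an edge. Each direction of an edge has a *trigger*, which consists of an action and a response.

| Edge | Upward trigger | Downward trigger |
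|---|---|---|
| above $Ln$ | reward of $a_1$ | penalty of $a_1$ |
| between $\pm Ln$, if $A\ge B$ | reward of $a_1$ | reward of $a_2$ |
| between $\pm Ln$, if $A<B$ | penalty of $a_2$ | penalty of $a_1$ |
| below $-Ln$ | penalty of $a_2$ | reward of $a_2$ |

Put $\kappa=\frac12\min\{\sqrt{pq},\sqrt{(1-p)(1-q)}\}$. The edge between $y$ and $y'$ has *capacity* $\gamma=\kappa\min\{m(y),m(y')\}$.

For a given trigger, let $\pi_1,\pi_2$ be the probabilities of its response to its action in $E_1,E_2$. In state $y$, the automaton tries each incident edge with probability

$$\frac{\gamma}{m(y)\sqrt{\pi_1\pi_2}}\le\frac12 ,$$

the two tries being mutually exclusive. To try an edge, it selects the trigger's action and crosses if it receives the trigger's response. If it tries no edge, it stays in place and selects $a_1$ when $y>0$, $a_2$ when $y<0$, and a uniformly random action when $y=0$.

The construction is symmetric under $y\mapsto-y$ together with the exchange of the actions.

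### The cyclic ladder (any $r$)

The states are pairs $(i,k)$ with $1\le i\le r$ and $1\le k\le m$. In state $(i,k)$ the automaton selects $a_i$. It then draws a bounded integer $Z$ whose law depends only on the response. If $k+Z\ge1$, it moves to $(i,\min\{m,k+Z\})$. Otherwise it *exits* to $(i+1,1)$, with the first index read cyclically.

We say that the ladder has *type* $(h,\mu)$, where $h,\mu>0$, if

$$E[e^{-hZ}\mid\text{good action}]\le1,\qquad E[Z\mid\text{bad action}]=-\mu .\tag{3}$$

## VI. PROOF OF OPTIMALITY

**Theorem 1.** *Let $r=2$. There are constants $c_0,C_0>0$, depending only on $p$ and $q$, such that whenever $C_0\delta\Lambda\le\varepsilon\le1/4$,*

$$\Phi(\varepsilon)+c_0\Psi(\varepsilon)-C_0\;\le\;M^*(\varepsilon,\delta)\;\le\;\Phi(\varepsilon)+C_0\Psi(\varepsilon)+C_0 .$$

*Consequently, for all small $\delta$ and all $M\ge1$, the error $e^*(M,\delta)$ is within constant factors of $\max\{\varepsilon_M,\delta\Lambda\}$, where $\varepsilon_M$ solves $\Phi(\varepsilon_M)+\Psi(\varepsilon_M)=M$.*

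For $0<h<S$, define

$$\mu(h)=\min\big\{(1-q)(1-e^{h-S}),\;q(e^{S-h}-1)\big\}.$$

**Theorem 2.** *Fix $r\ge2$ and $h>0$. Let $M=\lfloor r\Lambda/h\rfloor$ and $\delta\to0$.*

*(a) If $h>S$, then $e^*(M,\delta)\ge\delta^{(1+S/h)/2}/C$.*

*(b) If $h<S$, then $e^*(M,\delta)\le(1+o(1))\,\delta\Lambda/(h\mu(h))$.*

*(c) If $h<S$ and $h-S/2\ge e^{S-h}-1$, then $e^*(M,\delta)=(1+o(1))\,\delta\Lambda/(h\mu(h))$.*

**Theorem 3.** *Fix $r\ge2$ and let $\delta\to0$.*

*(a) Uniformly over all finite automata, the error is at least $(1-o(1))\,\delta\Lambda/D$.*

*(b) For fixed $0<h<D$, we have $e^*(\lfloor r\Lambda/h\rfloor,\delta)\le(1+o(1))\,\delta\Lambda/(D-h)$.*

*(c) There is a constant $c$ with $e^*(\lfloor c\Lambda\rfloor,\delta)=(1+o(1))\,\delta\Lambda/D$ if and only if $A/B$ is rational.*

### A. The error of the ladders

**Lemma 1.** *Suppose that in each $E_i$, from every initial state, the expected number of wrong selections in $t$ steps is at most $G+e_0t$ for all $t$. Then the error in the switching environment is at most $e_0+\delta G$.*

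*Proof.* Condition on the sequence of environments and apply the hypothesis to each stretch without a switch. The first $t$ steps contain at most $1+\delta t$ stretches on average. q.e.d.

**Lemma 2.** *The error of the probing ladder is at most*

$$C\big[e^{-Ln-(S-x)j}+\delta\,(j/x+e^{Ln})\big],$$

*where the terms involving $x$ are omitted if $j=0$.*

*Proof.* By symmetry it suffices to verify the hypothesis of Lemma 1 in $E_1$. Give state $y$ the weight $u(y)=m(y)e^{y/2}$.

By the choice of triggers and spacings, the number $z=y+\ln(\pi_1/\pi_2)$ is the same for the two directions of an edge, where $y$ is the state being left. The weighted flow in either direction is

$$u(y)\,\frac{\gamma}{m(y)\sqrt{\pi_1\pi_2}}\,\pi_1=\gamma e^{z/2}.$$

Hence $u$ is an invariant measure.

The states below $Ln$ have total weight at most $C$. The states above $Ln$ never select $a_2$. The state $Ln$ selects $a_2$ only when it tries its lower edge, and this contributes weight at most $1/2$. The top state has weight $e^{Ln+(S-x)j}$.

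Started at the top, the chain has at every time a law bounded by $u/u(\text{top})$. Its probability of a wrong selection is therefore at most $Ce^{-Ln-(S-x)j}$ at every step.

By the standard formula for birth and death chains, the expected time to reach the top from any state is at most

$$\sum_{\text{edges}}\frac{u(\text{states below the edge})}{\gamma e^{z/2}} .$$

There are three kinds of terms.

- For the negative edge between indices $i$ and $i+1$, the numerator is at most $Ce^{-xi}$ and the denominator is at least $xe^{-xi}/C$. These edges contribute at most $Cj/x$.
- Every edge between $\pm Ln$ has $\gamma=\kappa e^{-Ln/2}$ and numerator at most $C$. These edges give a geometric sum of at most $Ce^{Ln}$.
- For the positive edge between indices $i$ and $i+1$, put $b=xe^{Ln+(S-x)i}\ge1$. The numerator is at most $Cb$ and the denominator is at least $b/C$. These edges contribute at most $Cj$.

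Lemma 1 now applies. q.e.d.

**Lemma 3.** *A cyclic ladder of type $(h,\mu)$ has error at most $\delta(m/\mu+C)+Ce^{-hm}$. Here $C$ may also depend on $h$ and the laws of $Z$, but not on $m$ or $\delta$.*

*Proof.* Fix a stationary environment. On a bad action, Wald's identity bounds the expected time to exit from height $k$ by $(k+C)/\mu$.

On the good action, $e^{-h\cdot\text{height}}$ is a supermartingale as long as the height is not truncated. So from height $k$, the probability of exiting before the next visit to the top is at most $e^{-hk}$.

Each exit from the good action is followed by a bounded expected number of wrong selections before that action is resumed at height 1. From there, the probability of exiting again before reaching the top is at most $e^{-h}<1$.

Thus at most $m/\mu+C$ wrong selections are expected before the top of the good action is first reached. Each step spent at that top leads to at most $Ce^{-hm}$ expected wrong selections before the next visit. Apply Lemma 1. q.e.d.

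### B. Cuts in an arbitrary automaton

Fix an automaton with $M$ states and error at most $\varepsilon$, where $\delta\le\varepsilon\le1/(2r)$. The time-averaged law of state and environment converges to a stationary law, and we work under that law. Its environment marginal is uniform.

Fix an action $a_i$. Let $u$ and $v$ be the laws of the current state, given that $a_i$ is currently good and bad respectively. Let $u'$ and $v'$ be the laws of the next state under the same two conditions. With $\tilde\delta=\delta/(r-1)$, stationarity gives

$$u=(1-\delta)u'+\delta v',\qquad v=(1-\tilde\delta)v'+\tilde\delta u' .\tag{4}$$

So $u$ and $v$ have the same support, and we discard all other states. The *level* of a state $\sigma$ is $y(\sigma)=\ln(u(\sigma)/v(\sigma))$.

Put $w(\sigma)=v(\sigma)\Pr[\text{select }a_i\mid\sigma]$ and $W_i=\sum_\sigma w(\sigma)$. Then

$$\text{error}=\frac{r-1}{r}\sum_{i=1}^rW_i,\qquad W_i\le2\varepsilon,\qquad \Pr[\text{wrong selection}\mid E_i]\le r\varepsilon .\tag{5}$$

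Since $\sum_\sigma e^{y(\sigma)}w(\sigma)\ge1-r\varepsilon\ge1/2$, the highest level is at least $\ln(1/(4\varepsilon))$. The lowest level is at most 0.

A *transition* consists of a state $\sigma$, an action, a response and a next state. Let $f$ be its probability given that $a_i$ is bad. Its probability given that $a_i$ is good is $fe^{\hat y}$, where $\hat y=y(\sigma)+X$ and $X$ is as follows.

- If the action is $a_i$, then $X=A$ for a reward and $X=-B$ for a penalty.
- For any other action, $|X|\le L$. Indeed, its reward probability is $q$ under the condition that $a_i$ is good, and lies in $[q,p]$ under the other condition.

For real $y$, let $U$ be the set of states with level greater than $y$. Call a transition *down* if it leaves $U$ and *up* if it enters $U$. For real $z$, define

$$F(y,z)=\sum_{\text{down}}f\,(1-e^{\hat y-z})+\sum_{\text{up}}f\,(e^{\hat y-z}-1).$$

Let $F_i(y,z)$ be the same sum restricted to transitions that select $a_i$.

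Finally, put $C_1=r+3+r^2e^{2L}$. For a number $R\ge2C_1$, define

$$I=\Big[\ln\frac{R\varepsilon}{\delta},\ \ln\frac1{R\varepsilon}\Big],\qquad\eta=\tilde\delta\Big(1-\frac{C_1}{R}\Big)\ge\frac{\tilde\delta}2 .$$

The interval $I$ may be empty. Its length is $|I|=\ln^+(\delta/(R\varepsilon)^2)$, and it lies strictly between the lowest and highest levels.

**Lemma 4.** *For all $y$ and $z$, we have $F(y,z)\ge\tilde\delta\,(u(U)-v(U))$. If $y\in I$ and $z\ge y-2L$, then $F_i(y,z)\ge\eta$.*

*Proof.* By the definition of levels, $u(U)\ge v(U)$. By (4), $u-v=(1-\delta-\tilde\delta)(u'-v')$, so

$$u'(U)-v'(U)\ge u(U)-v(U)\ge0 .$$

Counting flows and using (4) again,

$$F(y,z)=[v(U)-v'(U)]+e^{-z}[u'(U)-u(U)]=(\tilde\delta+\delta e^{-z})\,[u'(U)-v'(U)].$$

This proves the first claim.

Now let $y\in I$. Since $I$ is nonempty and $\delta\le\varepsilon$, we have $\varepsilon\le1/R$. Also $v(U)\le e^{-y}\le1/R$. By (5),

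$$1-u(U)\le r\varepsilon+e^yW_i\le(r+2)/R .$$

Hence $F(y,z)\ge\tilde\delta\,(1-(r+3)/R)$.

It remains to remove the transitions that select other actions. A down term is at most $f\le fe^{\hat y}e^{L-y}$. An up term is at most $fe^{\hat y}e^{-z}\le fe^{\hat y}e^{2L-y}$. By (5), the numbers $fe^{\hat y}$ for these transitions sum to at most $r\varepsilon$. Their total contribution is therefore at most $r\varepsilon e^{2L-y}\le re^{2L}\delta/R$. q.e.d.

A *gap* is an open interval $(y^-,y^+)$ between two consecutive distinct levels. We write $g=y^+-y^-$ for its length.

**Lemma 5.** *Every gap has $g<2L$. A gap that meets $I$ has $g<S$ and satisfies*

$$w\{\sigma:\ y^+\le y(\sigma)<y^-+S\}\ \ge\ \eta\,t_1(g),\qquad t_1(g)=\frac1{(1-q)(1-e^{g-S})},\tag{6}$$

$$w\{\sigma:\ y^+-S<y(\sigma)\le y^-\}\ \ge\ \eta\,t_2(g),\qquad t_2(g)=\frac1{q(e^{S-g}-1)} .\tag{7}$$

*For distinct gaps of length at least $S/2$, the sets in (6) are disjoint, and so are the sets in (7).*

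*Proof.* For $y$ in a gap we have $u(U)>v(U)$, so $F(y,z)>0$ for every $z$. If $g\ge2L$ and $z$ is the midpoint of the gap, no term of $F$ is positive. Hence $g<2L$.

Now let $y$ belong to both the gap and $I$. Take $z=y^-+A$ in Lemma 4. No up term of $F_i$ is positive, and neither is a down term with a reward. A down term with a penalty equals $f(1-e^{y(\sigma)-y^--S})$. It is positive only if $\sigma$ lies in the set in (6), and it is then at most $f(1-e^{g-S})$. Since $F_i\ge\eta>0$, this proves $g<S$ and (6).

Next take $z=y^+-B$. Now only up terms with a reward can be positive. They come from the set in (7), and each is at most $f(e^{S-g}-1)$. This proves (7).

Two distinct gaps of length at least $S/2$ span a distance of at least $S$, which gives the disjointness. q.e.d.

Let $n_i$ be the number of gaps for action $a_i$ that meet $I$. These gaps cover $I$ except for finitely many points. The upper endpoint of each is the level of a state with $y(\sigma)>\ln R$. In such a state, $a_i$ is good with conditional probability greater than $1/2$, which can hold for only one $i$. Therefore

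$$n_i\ge|I|/S,\qquad\sum_{i=1}^r n_i\le M .\tag{8}$$

### C. Proof of Theorem 1

Taking $C_0$ large forces $\delta$ to be small.

*Lower bound.* Take $R=2C_1$ and use the levels for $a_1$. The levels for $a_2$ are their negatives. So the levels span an interval that contains $[-\ln\frac1{4\varepsilon},\ln\frac1{4\varepsilon}]$, and the gaps meeting $I$ or $-I$ are shorter than $S$.

For such a gap, write $1=g/S+(S-g)/S$. For any other gap, use $1\ge g/(2L)$. Summing over the gaps and using $S\le2L$, we obtain

$$M\ \ge\ \frac1L\ln\frac1{4\varepsilon}+\Big(\frac2S-\frac1L\Big)|I|+\frac1S\sum_{\text{gaps meeting }I}(S-g).\tag{9}$$

The first two terms total at least $\Phi(\varepsilon)-C$. If $\varepsilon>\delta\Lambda^2$, then $\Psi(\varepsilon)<1$ and we are done.

Otherwise $|I|\ge\Lambda/2$. If at least half of the $n_1$ gaps are shorter than $S/2$, the sum in (9) is at least

$$n_1S/4\ge\Lambda/8\ge\Psi(\varepsilon)/8 .$$

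In the remaining case, at least $n_1/2$ of these gaps have length at least $S/2$. Since $t_1(g)\ge1/(S-g)$, Lemma 5 shows that over those gaps

$$\sum\frac1{S-g}\le\frac{W_1}{\eta}\le\frac{4\varepsilon}{\delta}.$$

By the Cauchy–Schwarz inequality and (8), the sum in (9) is at least $(n_1/2)^2\delta/(4\varepsilon)\ge\Psi(\varepsilon)/C$.

*Upper bound.* Put $\varepsilon'=\varepsilon/C'$ for a large constant $C'$, and take $C_0\ge C'$. Use the probing ladder with

$$n=\Big\lceil\frac1L\ln\min\Big\{\frac1{\varepsilon'},\frac{\varepsilon'}\delta\Big\}\Big\rceil,\qquad x=\frac{x_0\,\delta\Lambda}{\varepsilon'},\qquad j=\Big\lceil\frac{\ln^+(\delta/\varepsilon'^2)}{S-x}\Big\rceil .$$

These parameters are admissible. We have $n\ge2$ and $x\le x_0$, and if $j>0$ then $e^{-Ln}\le\delta/\varepsilon'\le x$.

Since $j\le C\Lambda$, Lemma 2 bounds the error by $C\varepsilon'$, with $C$ independent of $C'$. This is at most $\varepsilon$ once $C'$ is large. The number of states is

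$$2j+n+1\le\Phi(\varepsilon')+Cx\Lambda+C\le\Phi(\varepsilon)+C_0\Psi(\varepsilon)+C_0$$

for large $C_0$.

*The consequence.* For $t\ge1$,

$$\Phi(t\varepsilon)\le\Phi(\varepsilon)-\frac{\ln t}L,\qquad\Psi(t\varepsilon)=\frac{\Psi(\varepsilon)}t .$$

Thus the constants $c_0$ and $C_0$ are absorbed by multiplying or dividing $\varepsilon$ by a fixed factor. This gives the upper bound on $e^*$. It also gives the lower bound when $\varepsilon_M$ exceeds a large multiple of $\delta\Lambda$. Otherwise the lower bound follows from Theorem 3(a), whose proof below does not use Theorem 1. q.e.d.

### D. Proof of Theorem 2

(a) Take $R=2C_1$ and $\varepsilon=\max\{\text{error},\delta\}$. We may assume $\varepsilon\le1/(2r)$. By (8), $|I|\le SM/r\le S\Lambda/h$, so

$$\varepsilon\ge\delta^{(1+S/h)/2}/R .$$

The right side exceeds $\delta$ for small $\delta$, so it bounds the error itself.

(b) Use the cyclic ladder with $m=\lfloor M/r\rfloor$. After a reward, let $Z=1$ with probability $\alpha_+$. After a penalty, let $Z=-1$ with probability $\alpha_-$. In all other cases let $Z=0$. Choose

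$$p\,\alpha_+=(1-p)e^h\alpha_-,\qquad\max\{\alpha_+,\alpha_-\}=1 .$$

The first condition in (3) then holds with equality, and

$$\mu=(1-q)\alpha_-(1-e^{h-S})=q\alpha_+(e^{S-h}-1)=\mu(h).$$

Since $\Lambda/h-2\le m\le\Lambda/h$, Lemma 3 gives the claim.

(c) We may assume that the error is at most $\varepsilon=\delta\Lambda^2$. Take $R=\Lambda$. Then

$$|I|=(1-o(1))\Lambda,\qquad\eta=(1-o(1))\,\delta/(r-1).\tag{10}$$

Let $t$ be whichever of $t_1,t_2$ is larger at $h$, so that $t(h)=1/\mu(h)$. Both functions are increasing and convex on $g<S$. Moreover,

$$\frac{t_1(h)}{t_1'(h)}=e^{S-h}-1,\qquad\frac{t_2(h)}{t_2'(h)}=1-e^{h-S}\le e^{S-h}-1 .$$

By the hypothesis on $h$, the tangent $T(g)=t(h)+t'(h)(g-h)$ is nonpositive for $g\le S/2$. In particular, $ht'(h)-t(h)>0$.

Lemma 5 now gives, with sums over the gaps that meet $I$,

$$\frac{W_i}\eta\ \ge\sum_{g\ge S/2}t(g)\ \ge\ \sum T(g)\ \ge\ t'(h)|I|-\big(ht'(h)-t(h)\big)n_i .$$

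Sum over $i$ and use (5), (8), (10) and $M\le r\Lambda/h$. The error is at least $(1-o(1))\,\delta\Lambda\,t(h)/h$, which matches (b). q.e.d.

### E. Proof of Theorem 3

For the lower bounds we again take $\varepsilon=\delta\Lambda^2$ and $R=\Lambda$, so that (10) holds.

(a) Integrate the inequality $F_i(y,y)\ge\eta$ over $y\in I$. A transition that selects $a_i$ and goes from level $y_0$ to level $y_1$ contributes $f$ times

$$\int_{\hat y}^{y_0}(1-e^{\hat y-y})\mathbf 1_I(y)\,dy-\int_{\hat y}^{y_1}(1-e^{\hat y-y})\mathbf 1_I(y)\,dy .$$

Both oriented integrals are nonnegative. The first is at most $e^X-1-X$, whose mean for a bad action is $D$. Let $\Xi_i\ge0$ be the sum of the second integrals, weighted by $f$. Then

$$DW_i\ \ge\ \eta|I|+\Xi_i .\tag{11}$$

Together with (5) and (10), this proves (a).

(b) Use the cyclic ladder with $Z=\lceil A/h\rceil$ after a reward and $Z=-\lfloor B/h\rfloor$ after a penalty. Since $pe^{-A}+(1-p)e^B=1$, condition (3) holds, and $h\mu\ge D-h$. Apply Lemma 3.

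(c) If $A/B$ is rational, choose $h$ so that $A/h$ and $B/h$ are integers. The ladder in (b) then has $h\mu=D$, so $c=r/h$ suffices.

Now let $A/B$ be irrational and $M\le c\Lambda$. By (11), it is enough to show that $\Xi_i$ is at least a positive constant times $\delta\Lambda$. The idea is that a small $\Xi_i$ would make the levels nearly invariant under the shifts $A$ and $-B$, and this requires too many states.

Choose an integer $k\ge1$ with

$$(k+1)^2>N:=3c\ell,\qquad\text{where }\ell=2(k+2)S .$$

Choose $\xi>0$ so that the numbers $sA-s'B$, for integers $0\le s,s'\le k$, are more than $4k\xi$ apart. In particular, $4k\xi<S$.

Divide $I$ into blocks of length $\ell$, discarding a remainder. At most $\Lambda/(3\ell)$ blocks contain more than $N$ states. So for small $\delta$, at least $\Lambda/(2\ell)$ blocks contain at most $N$ states. Fix such a block $J$. It contains a state by Lemma 5, so $N\ge1$. Put

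$$\nu=\min\{q,1-q\},\qquad\kappa_0=\frac{e^{-L}}{2rN},\qquad\kappa_{t+1}=\frac{\nu\kappa_t}{8N},\qquad\omega=\xi-1+e^{-\xi}>0 .$$

We claim that the transitions starting in $J$ contribute at least $\frac12\nu\kappa_{2k}\,\omega\,\delta$ to $\Xi_i$. Summing this over the blocks will finish the proof. Suppose that the claim fails.

Let $y$ be the midpoint of $J$. Every positive term of $F_i(y,y)$ comes from a state whose level is within $L$ of $y$, and it is at most $fe^L$. By Lemma 4, one such state $\sigma_0$ has $w(\sigma_0)\ge\kappa_0\delta$.

Next, suppose that a state $\sigma$ in $J$ has $w(\sigma)\ge\kappa_t\delta$, with $t<2k$. Fix a response to $a_i$, and suppose that $[\hat y-\xi,\hat y+\xi]\subset J$. The corresponding transitions from $\sigma$ have total $f$ at least $\nu\kappa_t\delta$. Any of them that ends farther than $\xi$ from $\hat y$ contributes at least $f\omega$ to $\Xi_i$. Since the claim fails, such transitions carry less than half of the total.

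Hence some state $\sigma'$ with level within $\xi$ of $\hat y$ has $v'(\sigma')\ge\nu\kappa_t\delta/(2N)$. By (4) and (5),

$$v(\sigma')\ge\tfrac12v'(\sigma'),\qquad v(\sigma')-w(\sigma')\le r\varepsilon e^{-y(\sigma')}\le r\delta/R=o(\delta).$$

Thus $w(\sigma')\ge\kappa_{t+1}\delta$ for small $\delta$.

Starting from $\sigma_0$, apply this step to $s$ rewards followed by $s'$ penalties, where $0\le s,s'\le k$. All the intervals involved lie in $J$, because $L+kS+2k\xi<\ell/2$. We obtain a state in $J$ whose level is within $2k\xi$ of $y(\sigma_0)+sA-s'B$. These $(k+1)^2$ states are distinct, although $J$ contains at most $N$ states. This contradiction proves the claim. q.e.d.

## VII. NUMERICAL RESULTS

The values in this section come from the theorems, not from simulation.

Take $r=2$ and $M=\lfloor c\Lambda\rfloor$, with fixed $0<c<2/S$. By Theorem 1, the least error has order $\delta^{\varphi}$, where

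$$\varphi=\min\Big\{cL,\ \frac{c+2/S-1/L}{4/S-1/L}\Big\}.$$

The exponent reaches $1/2$ at $c=1/(2L)$ and tends to 1 as $c$ tends to $2/S$. Theorem 2(c) gives the exact leading constant for $2/S<c\le c_1$, where $h=2/c_1$ solves $h-S/2=e^{S-h}-1$.

The table lists these quantities for four of the environments used in [1].

| $p$, $q$ | $1/(2L)$ | $2/S$ | $c_1$ | $1/D$ | $A/B$ rational |
|---|---|---|---|---|---|
| 0.2, 0.1 | 0.72 | 2.47 | 3.2 | 27.3 | no |
| 0.4, 0.1 | 0.36 | 1.12 | 1.4 | 4.42 | no |
| 0.8, 0.5 | 0.55 | 1.44 | 1.9 | 4.48 | no |
| 0.8, 0.2 | 0.36 | 0.72 | 0.9 | 1.20 | yes |

In the last row $p+q=1$, and improving the error from $\sqrt\delta$ to $\delta^{1-o(1)}$ doubles the number of states. In the first row, where rewards are rare, the same improvement multiplies it by about 3.4. In the first three rows, no automaton with $O(\Lambda)$ states attains the constant $1/D$.

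## VIII. CONCLUSION

For two actions with binary responses and known parameters, Theorem 1 determines the trade-off between states, accuracy and switching rate up to constant factors in the error. For any fixed number of actions, Theorems 2 and 3 locate the memory threshold for the best order of error. They also decide when logarithmically many states give the best leading constant.

The lower bounds hold for every finite automaton, including those that do not know $p$, $q$ or $\delta$. The upper bounds use these parameters and allow randomization.

Three questions remain open:

1. What is the leading constant for values of $c$ beyond the interval in Theorem 2(c)?
2. What is the exact exponent below the threshold when $r\ge3$?
3. How many additional states are needed when $p$ and $q$ must be learned?
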